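# Optimal Estimation of Free Discontinuities

Claude

*Autonomous unpublished manuscript*

### With an Application to Honest Inference on Jump Sizes

**Abstract.** The jumps of a regression function are often of interest even when their location is unknown. We determine how accurately they can be estimated when the function is bounded, its gradient is square-integrable away from the jump set, and the jump set has bounded area but no further regularity. The dimension is $d\ge2$, the design density is bounded above and below, and the errors are jointly sub-Gaussian and possibly dependent. The minimax rate for the jump measure in the flat norm is then exactly $(\log n/n)^{1/(3d)}$. For independent Gaussian errors the rate is the same up to a factor $(\log n)^{1/3}$. The lower bounds hold for a single weighted total of jump sizes, and for piecewise affine functions. Given bounds on the model, a new estimator attains the rate in $O(n^2)$ operations and yields uniformly valid confidence intervals whose length is of optimal order. We obtain the corresponding rates for gradients in $L^p$, $1<p\le\infty$.

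**Keywords:** bounded variation, free discontinuity problem, honest inference, minimax rate, Mumford-Shah functional, nonparametric regression.

**JEL Codes:** C14, C21

## 1 Introduction

Undisclosed eligibility rules, tipping points and interruptions of service all create jumps in a regression surface at places the researcher does not know. Gunsilius and Van Dijcke (2024) proposed to estimate the location and size of such jumps together, through a convex relaxation of the functional of Mumford and Shah (1989). They deliberately impose no smoothness on the jump set. Their results are convergence statements without rates, and they leave theoretical inference aside because it appears to require strong regularity of that set. This raises two questions. How accurately can jumps be learned in their model? And is valid inference possible in it?

This article answers both. We work with bounded subsets of their function class and estimate the *jump measure*, which places on each piece of the jump set the size and direction of the jump there. The minimax rate is $(\log n/n)^{1/(3d)}$, and uniformly valid confidence intervals of this length exist. Displacements of the jump set are controlled at the faster rate $n^{-1/d}$, up to logarithms. In this sense sizes are harder to learn than locations.

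The exponent comes from a masking effect. A jump of height $\theta$ can fade out over a distance $\theta^2$ at bounded gradient cost, which produces a ridge with integral of order $\theta^3$. A jump set of bounded area can also enclose many small inclusions of diameter $h_n=(\log n/n)^{1/d}$, with total volume of order $h_n$. These inclusions cannot be found individually, and when $\theta^3\lesssim h_n$ they can imitate the ridge.

To attain the rate, an estimator has to resist such inclusions at every scale. Ours first aggregates residuals along a dyadic tree and clips them at every level. It then solves a robust one-dimensional Mumford-Shah problem along each row of the grid. These problems can be solved exactly. This matters because the multivariate convex relaxation is not tight in the plane (Carioni and Patrini, 2026).

Our results are most closely related to the literature on jump estimation. The univariate problem is well understood (Müller, 1992; Porter and Yu, 2015). Multivariate results restrict the geometry of the jump set (Korostelev and Tsybakov, 1993; Qiu, 1998). Henneuse (2024), for example, locates it at the rate $(\log n/n)^{1/d}$ under a reach condition and a lower bound on the jump size. Without geometric restrictions, Caroccia et al. (2020) prove consistency of graph Mumford-Shah minimizers. Hütter and Rigollet (2016) and Hu et al. (2022) obtain the squared-error rate $n^{-1/d}$, up to logarithms, for functions of bounded variation. Those rates concern the function and do not separate jumps from steep slopes. We know of no earlier rate or lower bound for the jumps in this class.

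Several of our tools have precedents. Clipped scores go back to Huber (1964), and the dynamic program to Blake and Zisserman (1987). The induction in Lemma 1 is a dyadic form of the boxing inequality of Gustin (1960). Lemma 2 quantifies the chain-rule approach to SBV compactness of Alberti and Mantegazza (1997). The Gaussian lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011) and is a spatial relative of the bounds for mean-shift contamination in Kotekal and Gao (2024).

## 2 Estimating Free Discontinuities

This section presents the model and the estimator. Appendix A collects notation and the standard facts we use.

### 2.1 Regression framework

Let $d\ge2$ and $\mathcal X=(0,1)^d$. We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n .$$
Fix constants $M,L,A,\sigma>0$, $\kappa\ge1$ and $p\in(1,\infty]$.

**Assumption 1.** *The $X_i$ are independent draws from a density $f_X$ on $\mathcal X$ with $1/\kappa\le f_X\le\kappa$.*

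**Assumption 2.** *For all $z\in\mathbb R^n$, $\ \mathbb E[\exp(\sum_i z_i\varepsilon_i)\mid X_1,\dots,X_n]\le\exp(\sigma^2|z|^2/2)$.*

**Assumption 3.** *$f\in SBV(\mathcal X)$, with $\|f\|_\infty\le M$, $\|\nabla f\|_{L^p}\le L$ and $\mathcal H^{d-1}(S_f)\le A$.*

Assumption 2 allows heteroskedastic and dependent errors. For $p=2$, Assumption 3 is Assumption 1 of Gunsilius and Van Dijcke (2024) with explicit bounds. The jump set $S_f$ may be dense, have infinitely many components, and carry arbitrarily small jumps. A *model* is a law of the data satisfying Assumptions 1–3. Dividing the outcomes by $M$, we take $M=1$ from now on.

**Definition 1** (Jump measure). *Let $f^\pm$ be the traces of $f$ on $S_f$ and $\rho_f$ the normal. Let $\Phi$ be the set of Lipschitz maps $\varphi:[0,1]^d\to\mathbb R^d$ that vanish on the boundary. The jump measure $J_f$ is given by*
$$J_f(\varphi)=\int_{S_f}(f^+-f^-)\,\varphi\cdot\rho_f\,d\mathcal H^{d-1},\qquad\varphi\in\Phi .$$
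*For a vector measure $J$ and $0<b\le1$, put*
$$\|J\|_{(b)}=\sup\{|J(\varphi)|:\varphi\in\Phi,\ \|\varphi\|_\infty\le1,\ \operatorname{Lip}\varphi\le1/b\}.$$

Each $J_f(\varphi)$ is a weighted total of signed jump sizes. Together these numbers determine the jump set and the jump sizes, up to $\mathcal H^{d-1}$-null sets. The norm $\|\cdot\|_{(1)}$ is the flat, or bounded-Lipschitz, norm. Smaller values of $b$ penalize misplaced jumps more heavily. Our rates are expressed through
$$h_n=\Big(\frac{\log n}{n}\Big)^{1/d},\qquad \alpha=\frac{p-1}{2p-1},\qquad r_n=h_n^{\alpha},$$
with $\alpha=1/2$ for $p=\infty$.

### 2.2 The estimator

Let $N$ be the largest power of two with $nN^{-d}\ge24\kappa\log n$, and set $h=1/N\asymp h_n$. Divide $\mathcal X$ into $N^d$ pixels. Let $\bar Y_k$ be the mean outcome in pixel $k$, or zero if the pixel is empty.

A dyadic cube of *level* $j$ has side $2^jh$. It contains $t_j^{-2}$ pixels, where $t_j=2^{-jd/2}$. Let $\ell$ be the largest integer with $t_\ell\ge h^\alpha$, and put
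$$a=t_\ell\asymp r_n,\qquad V=a^2\mathbb Z\cap[-1,1].$$

#### 2.2.1 Nested clipping

Write $[z]_b=\max\{-b,\min\{z,b\}\}$. For a pixel $k$, and then for a cube $Q$ of level $j\ge1$, define
$$\Psi_k(c)=[\bar Y_k-c]_{3\sigma},\qquad \Psi_Q(c)=\Big[\sum_{R\text{ child of }Q}\Psi_R(c)\Big]_{3\sigma/t_j}.$$
These functions are nonincreasing in $c$. Let $\hat c_Q$ be the smallest $c\in V$ with $\Psi_Q(c)\le0$, or $1$ if there is none. For $0\le j\le\ell$, let $\hat c_j$ be the function equal to $\hat c_Q$ on each cube $Q$ of level $j$.

#### 2.2.2 Segmentation along rows

Fix a direction $q\in\{1,\dots,d\}$. For each row $k_1,\dots,k_N$ of pixels in this direction, minimize over $u\in V^N$
$$\sum_{i<N}\omega(u_{i+1}-u_i)+\sum_{i\le N}\sum_{j=0}^{\ell}w_j\,\mathbb 1\{|u_i-\hat c_j(k_i)|>(C_1+1)t_j\}.\tag{1}$$
Here
$$\omega(\Delta)=\min\{1,\ a^{-1}(|\Delta|-(L+1)a^2)_+\},$$
the weights are $w_\ell=a$ and $w_j=t_j/\ell$ for $j<\ell$, and $C_1=C_1(d,L,\sigma)$ is given in (6). The first sum in (1) charges for roughness and for jumps. The second measures fit.

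**Definition 2.** *For an interior pixel face $F$ orthogonal to $e_q$, let $\Delta_F$ be the increment across $F$ of the minimizer of (1). The estimator is the vector measure $\hat J$ with components*
$$\hat J_q=\sum_{F\perp e_q:\ \omega(\Delta_F)=1}\Delta_F\,\mathcal H^{d-1}\llcorner F .$$

Problem (1) is a shortest path problem on $\{1,\dots,N\}\times V$. Since $|V|\le 3/h$, both steps together take $O(n+N^d|V|^2)=O(n^2)$ operations. The estimator uses $M,L,\sigma,\kappa$ and $p$. It does not use $A$ or $f_X$.

## 3 Statistical Properties

We state the results here and prove them in Appendix B.

### 3.1 Rate of Convergence

**Theorem 1.** *Let Assumptions 1–3 hold. There are $C$ and $n_0$, depending only on $d,M,L,A,\sigma,\kappa$, such that for $n\ge n_0$, with probability at least $1-1/n$,*
$$|\hat J(\varphi)-J_f(\varphi)|\le C\big(r_n\|\varphi\|_\infty+h_n\log n\,\operatorname{Lip}\varphi\big)\quad\text{for all }\varphi\in\Phi.\tag{2}$$
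*Moreover, $\mathbb E\|\hat J-J_f\|_{(b)}\le C(r_n+h_n\log n/b)$ for all $b\in(0,1]$.*

The first term in (2) is the error in sizes. The second is the effect of moving the jumps by an average distance $h_n\log n$.

### 3.2 Lower Bounds

**Theorem 2.** *Fix $\varphi\in\Phi$ with $\varphi\ne0$, and let the design be uniform. There is $c>0$ such that the following hold for all large $n$ and every estimator $T$.*

*(i) Some model satisfies $\mathbb P(|T-J_f(\varphi)|\ge c\,r_n)\ge1/4$.*

*(ii) Some model with independent $N(0,\sigma^2)$ errors satisfies $\mathbb P(|T-J_f(\varphi)|\ge c\,r_n/(\log n)^{\alpha})\ge1/4$.*

*In both parts $f$ can be taken affine on each cell of a finite partition of $\mathcal X$ into boxes.*

Part (i) uses errors that are correlated over distances of order $h_n$. Part (ii) shows that dependence accounts for at most a logarithmic factor. By the last sentence of the theorem, bounds on higher derivatives away from the edges of a partition would not improve the rate. The next result concerns the location term.

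**Theorem 3.** *Let the design be uniform and the errors independent $N(0,\sigma^2)$. There is $c>0$ such that, for all large $n$, all $b\in[h_n,1]$ and every estimator $\tilde J$, some piecewise constant $f$ satisfying Assumption 3 has $\mathbb E\|\tilde J-J_f\|_{(b)}\ge c\,h_n/b$.*

Combining Theorems 1–3 gives our main result.

**Corollary 1.** *Let $R_n(b)=\inf_{\tilde J}\sup\mathbb E\|\tilde J-J_f\|_{(b)}$, where the supremum is over all models. For large $n$ and $h_n\le b\le1$,*
$$c\,(r_n+h_n/b)\le R_n(b)\le C\,(r_n+h_n\log n/b).$$
*In particular, the minimax rate in the flat norm is*
$$R_n(1)\asymp\Big(\frac{\log n}{n}\Big)^{\frac{p-1}{d(2p-1)}} .$$

The rate deteriorates with the dimension. Roughness of the jump set does not cause this by itself, as the following benchmark shows.

**Proposition 1.** *Let Assumptions 2 and 3 hold with a uniform design. Suppose $S_f\subset S$ for a known countably rectifiable Borel set $S$ with $\mathcal H^{d-1}(S)\le A$. For each $\varphi\in\Phi$, a linear estimator of $J_f(\varphi)$ has root mean squared error $O(n^{-(p-1)/(3p-2)})$, with exponent $1/3$ for $p=\infty$.*

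| Gradient | Known jump set (upper bound) | Unknown jump set (minimax rate) |
|---|---|---|
| $p=2$ | $n^{-1/4}$ | $(\log n/n)^{1/(3d)}$ |
| $p=\infty$ | $n^{-1/3}$ | $(\log n/n)^{1/(2d)}$ |

Not knowing the jump set therefore costs a power of $n$ in every dimension $d\ge2$.

### 3.3 Data-Driven Choice of the Top Level

The exponent $p$ enters the estimator only through $\ell$, which can be chosen by the method of Lepski (1990). Write $\hat J^{\ell}$ for the estimator with top level $\ell$. Among the levels with $t_\ell^2\ge h$, let $\hat\ell$ be the largest one such that
$$\|\hat J^{\hat\ell}-\hat J^{\ell}\|_{(1)}\le2C_*t_\ell\quad\text{for all }\ell<\hat\ell .$$

**Corollary 2.** *There are $C_*$, $C$ and $n_0$, depending only on $d,M,L,A,\sigma,\kappa$, with the following property. For every $p\in(1,\infty]$, every model and all $n\ge n_0$, we have $\|\hat J^{\hat\ell}-J_f\|_{(1)}\le Cr_n$ with probability at least $1-1/n$.*

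## 4 Application: Honest Inference on Jump Sizes

Let $\delta_n(\varphi)$ be the right-hand side of (2). For an open set $O\subset\mathcal X$, consider the total size of the jumps in $O$ and the statistic
$$m_f(O)=\int_{S_f\cap O}|f^+-f^-|\,d\mathcal H^{d-1},\qquad \hat m(O)=\sup_{\varphi\in C^1_c(O;\mathbb R^d),\ \|\varphi\|_\infty\le1}\{\hat J(\varphi)-\delta_n(\varphi)\}.$$

**Corollary 3.** *Let Assumptions 1–3 hold with known constants.*

*(i) For $n\ge n_0$, with probability at least $1-1/n$, the intervals $\hat J(\varphi)\pm\delta_n(\varphi)$ contain $J_f(\varphi)$ for all $\varphi\in\Phi$, and $\hat m(O)\le m_f(O)$ for all open $O$.*

*(ii) For fixed $f$ and $O$, $\hat m(O)\to m_f(O)$ in probability.*

*(iii) For fixed $\varphi\neq0$, the interval in (i) has length $O(r_n)$. Every interval with coverage at least $0.9$ in all models has worst-case expected length at least $c\,r_n$ for large $n$.*

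Because coverage is simultaneous, the weights and regions may be chosen after inspecting the estimated boundary. Rejecting when $\hat m(O)>0$ gives a consistent test for the presence of jumps in $O$. The statement about $m_f(O)$ is one-sided, as is natural for a lower semicontinuous functional (Donoho, 1988). The constants are not optimized, so the intervals are conservative.

In geographic settings with $d=p=2$, the optimal length is of order $(\log n/n)^{1/6}$. Gunsilius and Van Dijcke (2024) estimate a rate near $n^{-1/2}$ by subsampling in their examples. A worst-case bound does not contradict this. It does show that intervals for $J_f(\varphi)$ of that length cannot be valid uniformly over the class.

## 5 Conclusion

A bound on the area of the jump set, together with bounds on the function and its gradient, suffices for polynomial rates and for honest inference on jump sizes. Under Assumptions 1–3 the minimax rate in the flat norm is $r_n$, and it is attained in polynomial time.

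We have not determined the exact logarithmic factor for independent errors, or the one in the location term. We also do not know whether the convexified Mumford-Shah estimator attains $r_n$ for some choice of its tuning parameters.

## References

Alberti, G. and Mantegazza, C. (1997), 'A note on the theory of SBV functions', *Bollettino UMI B* 11, 375–382.

Ambrosio, L., Fusco, N. and Pallara, D. (2000), *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press.

Blake, A. and Zisserman, A. (1987), *Visual Reconstruction*, MIT Press.

Cai, T. T. and Low, M. G. (2011), 'Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional', *Annals of Statistics* 39, 1012–1041.

Carioni, M. and Patrini, G. (2026), 'A non-zero gap for the planar Mumford-Shah convex lifting and the nonexistence of crack-tip calibrations', arXiv:2611.26245.

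Caroccia, M., Chambolle, A. and Slepčev, D. (2020), 'Mumford–Shah functionals on graphs and their asymptotics', *Nonlinearity* 33, 3846.

Donoho, D. L. (1988), 'One-sided inference about functionals of a density', *Annals of Statistics* 16, 1390–1420.

Gunsilius, F. and Van Dijcke, D. (2024), 'Free discontinuity regression', arXiv:2309.14630.

Gustin, W. (1960), 'Boxing inequalities', *Journal of Mathematics and Mechanics* 9, 229–239.

Henneuse, H. (2024), 'A geometric approach for multivariate jumps detection', arXiv:2410.03231.

Hu, A. J., Green, A. and Tibshirani, R. J. (2022), 'The Voronoigram: Minimax estimation of bounded variation functions from scattered data', arXiv:2212.14514.

Huber, P. J. (1964), 'Robust estimation of a location parameter', *Annals of Mathematical Statistics* 35, 73–101.

Hütter, J.-C. and Rigollet, P. (2016), 'Optimal rates for total variation denoising', *Conference on Learning Theory*, 1115–1146.

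Korostelev, A. P. and Tsybakov, A. B. (1993), *Minimax Theory of Image Reconstruction*, Springer.

Kotekal, S. and Gao, C. (2024), 'Optimal estimation of the null distribution in large-scale inference', arXiv:2401.06350.

Lepski, O. (1990), 'On a problem of adaptive estimation in Gaussian white noise', *Theory of Probability and its Applications* 35, 454–466.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), 'On estimation of the $L_r$ norm of a regression function', *Probability Theory and Related Fields* 113, 221–253.

Müller, H.-G. (1992), 'Change-points in nonparametric regression analysis', *Annals of Statistics* 20, 737–761.

Mumford, D. and Shah, J. (1989), 'Optimal approximations by piecewise smooth functions and associated variational problems', *Communications on Pure and Applied Mathematics* 42, 577–685.

Porter, J. and Yu, P. (2015), 'Regression discontinuity designs with unknown discontinuity points: Testing and estimation', *Journal of Econometrics* 189, 132–147.

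Qiu, P. (1998), 'Discontinuous regression surfaces fitting', *Annals of Statistics* 26, 2218–2245.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

## A Notation and Definitions

We write $|B|$ for the volume of a set and $\operatorname{Per}(D;Q)$ for the perimeter of $D$ in an open cube $Q$. A function $f\in BV(\mathcal X)$ belongs to $SBV(\mathcal X)$ if $Df=\nabla f\,dx+J_f$. In that case $J_f$ is linear in $f$, and
$$J_f(\varphi)=-\int f\operatorname{div}\varphi-\int\varphi\cdot\nabla f\qquad(\varphi\in\Phi).\tag{3}$$
The first three facts below can be found in Ambrosio et al. (2000, Chapters 2 and 3).

**(F1) Slicing.** Index the lines in direction $e_q$ by $y\in(0,1)^{d-1}$. For almost every $y$, the restriction $f^{q,y}$ lies in $SBV(0,1)$, has approximate derivative $\partial_qf$, and jumps only at points of $S_f$. The $q$-th component of $J_f$ is the integral over $y$ of the jump measures of the $f^{q,y}$. For a countably rectifiable Borel set $S$, the number of points of $S$ on line $y$ integrates to at most $\mathcal H^{d-1}(S)$.

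**(F2) Coarea and truncation.** For $f\in SBV$ and $s_1<s_2$,
$$\int_{s_1}^{s_2}\operatorname{Per}(\{f>s\};Q)\,ds\le\int_Q|\nabla f|+(s_2-s_1)\,\mathcal H^{d-1}(S_f\cap Q).$$

**(F3) Poincaré inequality.** On a cube $Q$ of side $\lambda$, a function $v$ with mean $\bar v$ satisfies $\int_Q|v-\bar v|\le d\lambda|Dv|(Q)$. Hence $|D\cap Q|\le d\lambda\operatorname{Per}(D;Q)$ whenever $|D\cap Q|\le|Q|/2$.

**(F4)** If $\mathbb E\exp(Z^2/s^2)\le2$, then $\mathbb E\exp(Z-\mathbb EZ)\le\exp(Cs^2)$ for an absolute constant $C$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8).

**(F5) Bernstein's inequality.** A polynomial $P$ of degree at most $K$ satisfies $|P'(0)|\le K\max_{[-1,1]}|P|$.

## B Proofs

### B.1 Proof of Theorem 1

Call $\ell\ge0$ *admissible* if $a=t_\ell\ge h^\alpha$. We treat all admissible $\ell$ at once, with constants $C$ that depend only on $d,L,A,\sigma,\kappa$. We use repeatedly that $a^2\ge h$ and that $2^j\le1/t_j\le1/a$ for $j\le\ell$.

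**The good event.** Write $\bar Y_k=\bar f_k+e_k+\xi_k$, where $\bar f_k$ is the Lebesgue mean of $f$ on pixel $k$ and $\xi_k$ is the mean error there. Let $\mathcal E$ be the event that every pixel contains at least $nh^d/(2\kappa)\ge12\log n$ observations and that
$$\Big|\sum_{k\subset Q}\xi_k\Big|\le\frac{\sigma}{t_j}\ \text{ for every dyadic cube }Q\text{ of every level }j,\qquad \sum_k|e_k|\le Ch^{1-d}.\tag{4}$$

We check that $\mathbb P(\mathcal E)\ge1-1/n$ for large $n$. By Chernoff's bound, the condition on the counts fails with probability at most $n^{-2}$. Given a design satisfying it, $\sum_{k\subset Q}\xi_k$ is sub-Gaussian with variance proxy $\sigma^2t_j^{-2}/(12\log n)$. The first inequality in (4) thus fails with probability at most $2n^{-6}$ for each of at most $2n$ cubes.

For the second inequality, let $k(i)$ be the pixel of $X_i$. Then
$$\sum_k|e_k|\le\frac{2\kappa}{nh^d}\sum_i|f(X_i)-\bar f_{k(i)}|.$$
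The summands are independent and lie in $[0,2]$. By (F3), their mean is at most $\kappa dh(L+2A)$. Their sum is therefore at most $Cnh$ outside an event of probability $e^{-cnh}$. The event $\mathcal E$ does not depend on $\ell$ or $p$.

**A control measure.** Put $G=La^2/h$ and
$$\mu=\mathcal H^{d-1}\llcorner S_f+a^{-1}(|\nabla f|-G)_+\,dx .$$
For $p<\infty$, admissibility gives
$$\int(|\nabla f|-G)_+\le L^pG^{1-p}=L(h/a^2)^{p-1}\le La .$$
For $p=\infty$ the integral vanishes, because $G\ge L$. Hence $\mu(\mathcal X)\le A+L$.

Let $\mu^{q,y}$ be the counting measure on the jumps of $f^{q,y}$ plus $a^{-1}(|\partial_qf|-G)_+\,dz$. By (F1), the integral of $\mu^{q,y}$ over $y$ is at most $\mu$. At continuity points $z<z'$,
$$\min\big\{1,\ a^{-1}\big(|f^{q,y}(z')-f^{q,y}(z)|-G(z'-z)\big)_+\big\}\le\mu^{q,y}((z,z')).\tag{5}$$
Indeed, the right side is at least one if the interval contains a jump. Otherwise (5) follows by integrating the derivative.

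Define
$$C_0=2^{d+4}d(1+\sigma),\qquad K_0=1+4C_0L/\sigma,\qquad C_1=K_0+2\sigma+1+d(L+1).\tag{6}$$

**Lemma 1.** *On $\mathcal E$, for $0\le j\le\ell$,*
$$|\{x:|f(x)-\hat c_j(x)|>C_1t_j\}|\le Ch/t_j .$$

*Proof.* Write $t=t_j$. For a cube $Q$ of level $j$, let $m_Q$ be a median of $f$ on $Q$. Call $Q$ *good* if
$$\sum_{k\subset Q}|e_k|+C_0h^{1-d}\mu(Q)\le\frac{\sigma}{2t}.$$
The left sides sum to at most $Ch^{1-d}$. So there are at most $Cth^{1-d}$ cubes that are not good, and their total volume is at most $Ch/t$.

*Step 1: on a good cube, $|\hat c_Q-m_Q|\le(K_0+2\sigma+1)t$.* Since $a\le t$, we have $G|Q|\le Lh^{d-1}$. By (F2) there is $s\in[m_Q,m_Q+K_0t]$ such that $D=\{f>s\}$ satisfies
$$h^{1-d}\operatorname{Per}(D;Q)\le h^{1-d}\mu(Q)+\frac{L}{K_0t},\qquad |D\cap Q|\le\frac{|Q|}2.\tag{7}$$
Put $c=s+2\sigma t$. For a dyadic cube $R\subset Q$ of level $i$, define
$$U_R=\sum_{k\subset R}(\xi_k-2\sigma t),\qquad W_R=(\Psi_R(c)-U_R)_+ .$$
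By (4) and $t\le t_i$, we have $|U_R|\le3\sigma/t_i$. So clipping at level $i$ leaves $U_R$ unchanged. Clipping is also nondecreasing and 1-Lipschitz. It follows that
$$W_R\le\frac{6\sigma}{t_i},\qquad W_R\le\sum_{R'\text{ child of }R}W_{R'},\qquad W_k\le|e_k|+(\bar f_k-s)_+\le|e_k|+\frac{2|D\cap k|}{h^d},$$
where the second inequality is for $i\ge1$ and the third is for pixels.

We claim that whenever $|D\cap R|\le|R|/2$,
$$W_R\le\sum_{k\subset R}|e_k|+C_0h^{1-d}\operatorname{Per}(D;R).\tag{8}$$
We argue by induction on the level. For pixels, (8) follows from (F3). If $D$ fills at most half of every child of $R$, we add up (8) over the children. Otherwise $|D\cap R|\ge2^{-d-1}|R|$. Then (F3) and $d-1\ge d/2$ give
$$C_0h^{1-d}\operatorname{Per}(D;R)\ge\frac{C_0\,2^{i(d-1)}}{2^{d+1}d}\ge\frac{6\sigma}{t_i}\ge W_R .$$
This proves (8).

Now take $R=Q$. By (4), $U_Q\le-\sigma/t$. By (7), (8) and goodness, $W_Q\le\sigma/(2t)+\sigma/(4t)$. Hence $\Psi_Q(c)<0$ at a point $c\le m_Q+(K_0+2\sigma)t$. Reversing all signs gives $\Psi_Q(c')>0$ at a point $c'\ge m_Q-(K_0+2\sigma)t$. Step 1 follows, because $\Psi_Q$ is nonincreasing and $V$ has spacing $a^2\le t$.

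*Step 2: $f$ is close to its median on most of $Q$.* The side $\lambda=2^jh$ of $Q$ satisfies $G\lambda\le La$ and $\lambda\le h/t$. Let $Z,Z'$ be independent and uniform on $Q$, and pass from $Z$ to $Z'$ by changing one coordinate at a time. Each move takes place on a uniformly distributed line. By (5), it changes $f$ by more than $(L+1)a$ with probability at most $\lambda^{1-d}\mu(Q)$.

Combining this with $\mathbb P(|f(Z)-m_Q|>v)\le2\mathbb P(|f(Z)-f(Z')|>v)$ gives
$$|\{x\in Q:|f(x)-m_Q|>d(L+1)a\}|\le2d\lambda\,\mu(Q)\le2d(h/t)\,\mu(Q).$$
Summing over $Q$, and using Step 1 on the good cubes, proves the lemma. $\square$

**Lemma 2.** *Let $g\in SBV(0,1)$ have finitely many jumps, let $\psi$ be Lipschitz with $\psi(0)=\psi(1)=0$, and let $\beta>0$. Then*
$$|J_g(\psi)|\le\|\psi\|_\infty\Big(2\beta\,\#S_g+\int_{\{|g|>\beta\}}|g'|\Big)+\operatorname{Lip}\psi\int(|g|-\beta)_+ .$$

*Proof.* Write $g=g_1+g_2$ with $g_1=[g]_\beta$. Every jump of $g_1$ has size at most $2\beta$. For $g_2$, apply (3) with $|g_2|=(|g|-\beta)_+$ and $g_2'=g'\,\mathbb 1\{|g|>\beta\}$ almost everywhere. $\square$

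*Proof of Theorem 1.* We work on $\mathcal E$ and fix a direction $q$. Let $\hat u$ be the function, constant on pixels, formed by the minimizers of (1).

*The minimal value of (1).* Let $f^\flat$ be $f$ rounded down to $V$. For $v\in(0,h)^d$, consider the competitor that takes the value $f^\flat(x_k+v)$ on the pixel with lower corner $x_k$.

Rounding changes each value and each increment by at most $a^2$, and $Gh=La^2$. By (5), the first sum in (1) is therefore at most the total mass of $\mu^{q,y}$ on the line through the sampled points. The $j$-th indicator in (1) vanishes wherever $|f-\hat c_j|\le C_1t_j$.

Sum over the rows, multiply by $h^{d-1}$ and average over $v$. By Lemma 1, the result is at most $\mu(\mathcal X)+C\sum_jw_j/t_j\le C$. Since $\hat u$ is optimal in every row,
$$h^{d-1}\sum_{F\perp e_q}\omega(\Delta_F)\le C,\qquad \sum_jw_j\,|\{|\hat u-\hat c_j|>(C_1+1)t_j\}|\le Ch.\tag{9}$$

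*Interpolation.* On each pixel whose forward face $F$ has $\omega(\Delta_F)<1$, let $u$ interpolate linearly in $x_q$ between the value of $\hat u$ on that pixel and on the next one. On all other pixels put $u=\hat u$. The jump measures of $u$ along the lines in direction $q$ then integrate to $\hat J_q$.

If $\omega(\Delta_F)<1$, then $|\Delta_F|\le(L+1)a^2+a\,\omega(\Delta_F)$. Together with (9) this gives
$$|u-\hat u|\le(L+2)a,\qquad \int\big(|\partial_qu|-(L+1)a^2/h\big)_+\le Ca.\tag{10}$$

Put $g=f-u$, $C_2=2C_1+L+3$ and $\beta=C_2a$. Lemma 1, (9) and (10) yield
$$\sum_jw_j\,|\{|g|>C_2t_j\}|\le Ch .$$
The term $j=\ell$ gives the first bound below. The second follows from $|g|\le2\le C_2t_0$ and $t_{j-1}\le2^{d/2}\ell w_j$:
$$|\{|g|>\beta\}|\le\frac{Ch}{a},\qquad \int(|g|-\beta)_+\le\sum_{j=1}^{\ell}C_2t_{j-1}|\{|g|>C_2t_j\}|\le C\ell h .$$
By (10) and the definition of $\mu$,
$$\int_{\{|g|>\beta\}}|\partial_qg|\le(2L+1)\frac{a^2}{h}\cdot\frac{Ch}{a}+a\mu(\mathcal X)+Ca\le Ca .$$
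By (F1) and (9), the number of jumps of $g^{q,y}$ integrates over $y$ to at most $A+C$.

Now apply Lemma 2 on each line, with $\psi$ the restriction of $\varphi_q$. Integrating over $y$ and summing over $q$ gives
$$|\hat J(\varphi)-J_f(\varphi)|\le C\big(a\|\varphi\|_\infty+\ell h\operatorname{Lip}\varphi\big).\tag{11}$$
For the largest admissible $\ell$ we have $a\asymp r_n$ and $\ell\le\log_2N$, so (11) implies (2).

Outside $\mathcal E$, the total variation of $\hat J-J_f$ is at most $2dN+2A$. This contributes at most $CN/n\le Ch_n$ to the expected loss. $\square$

### B.2 Proof of Theorem 2

Constants may now also depend on $p$ and $\varphi$, and $n$ is large.

**The ridge and the grains.** After permuting coordinates and possibly changing the sign of $\varphi$, we have $\varphi_1\ge\eta>0$ on a closed cube in $\mathcal X$. Take its side $\delta$ so small that $2d\delta^{d-1}\le A/2$, and translate coordinates so that the cube is $[0,\delta]^d$. Choose $\lambda\in[h_n,2h_n]$ with $\delta/\lambda$ an integer. Partition $[0,\delta)^{d-1}$ into cubes $B_z$ of side $\lambda$.

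The constant $c_0>0$ and the integer $K=O(\log n)$ will be fixed below. Let $W$ be the largest integer for which $w=W\lambda$ and $\theta=Lw^{1-1/p}$ satisfy $\theta w\le c_0\lambda/K$. Then
$$W\to\infty,\qquad w\to0,\qquad\theta\asymp(\lambda/K)^\alpha,\qquad\lambda=o(\theta).$$
The *ridge* is
$$g(x)=\theta(1-x_1/w)\ \text{ on }[0,w)\times[0,\delta)^{d-1},\qquad g=0\ \text{ elsewhere.}$$
It satisfies $\|\nabla g\|_{L^p}\le L$ and $\mathcal H^{d-1}(S_g)\le A/2$. By (3),
$$J_g(\varphi)\ge\eta\delta^{d-1}\theta-C\theta w\ge c\,\theta .$$

For $u\in[0,w)$, define the *grain*
$$\Gamma(u,z)=\big((u-\lambda,u]\cap[0,\infty)\big)\times B_z .$$
Let $\Lambda$ be the measure on grains that has density $(\theta/\lambda)(1-\lfloor u/\lambda\rfloor/W)$ in $u$, for each $z$. A point $x$ with $x_1\geq0$ in column $z$ lies in $\Gamma(u,z)$ exactly when $u\in[x_1,x_1+\lambda)$. Integrating the density over this interval gives
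$$\int\mathbb 1_\Gamma(x)\,d\Lambda(\Gamma)=g(x).\tag{12}$$
The total mass of $\Lambda$ is at most $\theta w\lambda^{-d}\le c_0\lambda^{1-d}/K$.

Group the grains into at most $n$ *blocks* according to $(i,z)$, where $i=\lfloor u/\lambda\rfloor$. Each block has $\Lambda$-mass at most $\theta$. Its grains lie in the box $[(i-1)\lambda,(i+1)\lambda)\times B_z$, and each point belongs to at most two such boxes. Let $\mathcal D$ be the event that every box contains at most $m=\lceil2^{d+4}\log n\rceil$ design points. By Chernoff's bound, $\mathbb P(\mathcal D)\to1$.

Call $D$ *tame* if $\|D\|_\infty\le1/2$ and $D$ is a sum of at most $K_*=A\lambda^{1-d}/(4d)$ terms $s\mathbb 1_\Gamma$ with $|s|\le1$. For tame $D$, both $D$ and $g+D$ satisfy Assumption 3, and both are piecewise affine on boxes. By (3), $|J_D(\varphi)|\le CK_*\lambda^d\le C\lambda$. Hence, for tame $D$ and $D'$,
$$J_{g+D'}(\varphi)-J_D(\varphi)\ge c\,\theta.\tag{13}$$

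It suffices to construct two priors on models, one with $f=D$ and one with $f=g+D'$, with two properties. Each of $D,D'$ is tame with probability at least $0.9$, and the two marginal laws of the data have total variation distance at most $0.1$. By (13), any $T$ then yields a test between the priors, whose two error probabilities sum to at least $0.9$. So some model with a tame perturbation satisfies
$$\mathbb P(|T-J_f(\varphi)|\ge c\theta/2)\ge(0.9-0.2)/2\ge1/4 .$$
In both parts we write $\pi_n=n^{-\alpha/(2d)}$.

**Part (i).** Take $K=1$, and let $s_0\le1/4$ be a small constant. Independently for each block, select one grain with probability $\Lambda(\text{block})/s_0\le\pi_n$, distributed proportionally to $\Lambda$. Let $D$ be $s_0$ times the sum of the indicators of the selected grains.

Then $0\le D\le1/2$, and $\mathbb ED=g$ by (12). For small $c_0$, the expected number of grains is at most $K_*/20$. By Markov's inequality, $D$ is tame with probability at least $0.95$.

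Under the first prior, let $f=D$ and $\varepsilon=0$. Under the second, let $f=g$ and
$$\varepsilon_i=(D(X_i)-g(X_i))\,\mathbb 1_{\mathcal D}.$$
The two samples coincide on $\mathcal D$, so their total variation distance tends to zero.

It remains to verify Assumption 2 for the second model. Condition on a design in $\mathcal D$ and let $\zeta\in\mathbb R^n$. Then
$$\sum_i\zeta_i\varepsilon_i=\sum_b(Z_b-\mathbb EZ_b),$$
where $Z_b$ is the contribution of block $b$ to $\sum_i\zeta_iD(X_i)$. These variables are independent. Let $\zeta^b$ be the restriction of $\zeta$ to the design points in the box of $b$. Then $|Z_b|\le s_0\sqrt m\,|\zeta^b|$ and $\mathbb P(Z_b\ne0)\le\pi_n$.

Consequently (F4) applies with $s^2=s_0^2m|\zeta^b|^2/\log(1/\pi_n)$. The ratio $m/\log(1/\pi_n)$ is bounded by a constant depending on $d$ and $p$, and $\sum_b|\zeta^b|^2\le2|\zeta|^2$. Assumption 2 therefore holds for small $s_0$. We choose $s_0$ first and then $c_0$. Since $\theta\asymp r_n$, part (i) follows.

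**Part (ii).** Put
$$R=\lceil4d/\alpha\rceil,\qquad s_0=1/(4R),\qquad K=\lceil\max\{2\log n,\ e^3m/\sigma^2\}\rceil .$$
By (F5) and the Hahn-Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[-s_0,s_0]$ such that
$$\|\nu\|\le K/s_0,\qquad\int P\,d\nu=P'(0)\quad\text{for all polynomials }P\text{ of degree at most }K.\tag{14}$$
In particular, $\nu$ has total signed mass zero.

For $\tau\in[0,1]$, let $\nu_\tau=(1-\tau)\nu^++\tau\nu^-$. Let $D_\tau=\sum s\mathbb 1_\Gamma$, where the sum runs over a Poisson process of pairs $(\Gamma,s)$ with intensity $\Lambda\otimes\nu_\tau$. Put $f_\tau=\tau g+D_\tau$. Our two priors are the laws of $f_0$ and $f_1$.

For small $c_0$, the expected number of grains is at most $c_0\lambda^{1-d}/s_0\le K_*/20$. The number in a single block is Poisson with mean at most $\theta K/s_0\le\pi_n$. It reaches $R$ with probability at most $\pi_n^R\le n^{-2}$. If no block has $R$ or more grains, then $\|D_\tau\|_\infty\le2Rs_0=1/2$. So $D_0$ and $D_1$ are each tame with probability at least $0.9$.

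Fix a design in $\mathcal D$ and put $v_\Gamma=(\mathbb 1_\Gamma(X_i))_{i\le n}$, so that $|v_\Gamma|^2\le m$. Let $p_\tau$ be the density of the outcome vector under the prior $f_\tau$. By (12), its characteristic function is
$$\chi_\tau(\zeta)=\exp\Big(-\frac{\sigma^2|\zeta|^2}{2}+\int\Big[\mathrm i\tau\,\zeta\cdot v_\Gamma+\int(e^{\mathrm is\,\zeta\cdot v_\Gamma}-1)\,d\nu_\tau(s)\Big]d\Lambda\Big).$$
Differentiating in $\tau$ gives
$$\partial_\tau\chi_\tau=\chi_\tau\int\Big[\mathrm i\,\zeta\cdot v_\Gamma-\int e^{\mathrm is\,\zeta\cdot v_\Gamma}\,d\nu(s)\Big]d\Lambda .$$
Let $\mathfrak n$ be the $N(0,\sigma^2I_n)$ density. The last display is the Fourier transform of the convolution of the law of $(f_\tau(X_i))_{i\le n}$ with $\int\varrho_\Gamma\,d\Lambda$, where
$$\varrho_\Gamma(y)=\partial_s\mathfrak n(y-sv_\Gamma)\big|_{s=0}-\int\mathfrak n(y-sv_\Gamma)\,d\nu(s).$$
Convolution with a probability law does not increase the $L^1$ norm. Integrating over $\tau$ therefore gives
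$$\|p_1-p_0\|_{L^1}\le\int\|\varrho_\Gamma\|_{L^1}\,d\Lambda .$$

If $v_\Gamma=0$, then $\varrho_\Gamma=0$. For $v=v_\Gamma\neq0$, we use the Hermite expansion
$$\frac{\mathfrak n(y-sv)}{\mathfrak n(y)}=\sum_{k\ge0}\frac{(s|v|/\sigma)^k}{k!}\,\mathrm{He}_k\Big(\frac{y\cdot v}{\sigma|v|}\Big),$$
together with $\mathbb E|\mathrm{He}_k(Z)|\le\sqrt{k!}$ for standard normal $Z$. By (14), the terms with $k\le K$ cancel in $\varrho_\Gamma$. Since $k!\ge(k/e)^k$,
$$\|\varrho_\Gamma\|_{L^1}\le\|\nu\|\sum_{k>K}\Big(\frac{em}{\sigma^2k}\Big)^{k/2}\le\|\nu\|\sum_{k>K}e^{-k}\le\frac{\|\nu\|}{n^2}.$$
Hence $\|p_1-p_0\|_{L^1}\le K_*/n^2\to0$, uniformly over designs in $\mathcal D$. As $\theta\asymp(h_n/\log n)^\alpha$, part (ii) follows. $\square$

### B.3 Proof of Theorem 3

Let $N'=\lceil1/h_n\rceil$ and $\lambda=1/N'$. Divide $\mathcal X$ into cubes of side $\lambda$, and fix $\lfloor\min\{1,A/(2d)\}\lambda^{1-d}\rfloor$ parallel rows of $N'$ cubes each. Select one cube in each of these rows, uniformly and independently. Let $f=s_0\le1$ on the concentric cubes of half the side, and $f=0$ elsewhere. This $f$ satisfies Assumption 3.

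Fix a row and condition on the selections in the others. Each of the $N'$ possible laws of the data has Kullback-Leibler divergence at most $s_0^2\log n/(2\sigma^2)$ from the law in which this row is empty. For a small constant $s_0$, this is at most $\frac14\log N'$. By Fano's inequality, any guess of the selected cube is wrong with probability at least $1/2$.

Fix a 1-Lipschitz function $\psi$ on $[0,1]^d$ that vanishes on the boundary and has $c_1=-\int_{[1/4,3/4]^d}\partial_1\psi>0$. For a cube $Q$ with lower corner $x_Q$, put
$$\varphi_Q(x)=\frac\lambda b\,\psi\Big(\frac{x-x_Q}{\lambda}\Big)e_1\ \text{ on }Q,\qquad\varphi_Q=0\ \text{ elsewhere.}$$
Then $J_f(\varphi_Q)$ equals $s_0c_1\lambda^d/b$ if $Q$ is selected, and zero otherwise. Since $b\ge\lambda$, every signed sum of the $\varphi_Q$ is admissible in the definition of $\|\cdot\|_{(b)}$. Hence
$$\|\tilde J-J_f\|_{(b)}\ge\sum_Q|\tilde J(\varphi_Q)-J_f(\varphi_Q)| .$$
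In each row, guess the cube that maximizes $\tilde J(\varphi_Q)$. A wrong guess contributes at least $s_0c_1\lambda^d/b$ to the sum. The Bayes risk is therefore at least $c\lambda^{1-d}\lambda^d/b\asymp h_n/b$. $\square$

### B.4 Proof of Proposition 1

Fix a direction $q$ and $w\in(0,1)$. Almost every line in direction $q$ meets $S$ in a finite set. On such a line, let $\chi=(1-\operatorname{dist}/w)_+$, where $\operatorname{dist}$ is the distance along the line to that set. Put $\chi=0$ if the set is empty. Then $\chi=1$ at the jumps of $f$, and $|\{\chi>0\}|\le2Aw$ by (F1).

Applying (3) on each line shows that the $q$-th term of $J_f(\varphi)$ equals
$$\int f\,k_q-\int\varphi_q\chi\,\partial_qf,\qquad k_q=-\partial_q(\varphi_q\chi).$$
By Hölder's inequality, the second integral is at most $Cw^{1-1/p}$ in absolute value. The first is estimated without bias by $n^{-1}\sum_iY_ik_q(X_i)$, with variance at most $(1+\sigma^2)\|k_q\|_{L^2}^2/n\le C/(nw)$. Take $w=n^{-1/(3-2/p)}$ and sum over $q$. $\square$

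### B.5 Proofs of the Corollaries

*Corollary 1.* The upper bound is Theorem 1. The lower bound follows from Theorem 3, from Theorem 2(i) for one fixed $\varphi$, and from $\|\cdot\|_{(b)}\ge\|\cdot\|_{(1)}$. Finally, $h_n\log n=o(r_n)$. $\square$

*Corollary 2.* For admissible $\ell$ we have $\ell h\le C\sqrt h\le Ct_\ell$. By (11), on $\mathcal E$ the bound $\|\hat J^\ell-J_f\|_{(1)}\le C_*t_\ell$ holds for all admissible $\ell$, with $C_*$ independent of $p$. The largest admissible level $\ell_p$ therefore passes the selection rule, so $\hat\ell\ge\ell_p$. The triangle inequality gives $\|\hat J^{\hat\ell}-J_f\|_{(1)}\le3C_*t_{\ell_p}\le Cr_n$. $\square$

*Corollary 3.* Part (i) follows from (2), because $m_f(O)$ is the supremum of $J_f(\varphi)$ over the fields that define $\hat m(O)$. On the event (2), each such field also gives $\hat m(O)\ge J_f(\varphi)-2\delta_n(\varphi)$. Since $\delta_n(\varphi)\to0$, this proves (ii).

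For (iii), the length bound follows from $h_n\log n=o(r_n)$. For the lower bound, apply Theorem 2(i) to the midpoint of a competing interval. In the resulting model, the interval has length at least $2c\,r_n$ with probability at least $1/4-1/10$. $\square$
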